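# Admissibility of Frequentist Model Average Estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Smoothed AIC weights are in routine use for averaging estimators across models. We ask whether the resulting estimators can be uniformly improved. The setting is the Gaussian limit experiment of Hjort and Claeskens, with squared error loss and a finite list of submodels containing the full model. Take weights proportional to $\exp\{\mathrm{AIC}/(2k)\}$, and exclude the trivial case where all submodels give the same estimator. For a scalar focus parameter, the model average is admissible if and only if $k$ is a positive integer, whatever the information matrix and the number of nuisance parameters. In particular the smoothed AIC estimator, for which $k=1$, is admissible for every scalar focus. Yet it is inadmissible for almost every pair of foci, as soon as the experiment has dimension at least four and two of the candidates omit exactly one parameter each. Otherwise it is admissible for almost every pair. For three or more linearly independent foci it is never admissible. The smoothed FIC estimator, for a list that also contains the narrow model, is inadmissible whenever some submodel estimator differs from both the narrow and the full one. A standardised version of it is admissible.

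**KEY WORDS:** *admissibility, Akaike weights, focussed information criterion, model average estimators, nuisance parameters, Stein phenomenon*

## 1. Introduction and summary

Hjort and Claeskens (2003a), referred to below as HC, reduced the large-sample study of frequentist model averaging (FMA) to one Gaussian problem. A normal vector with known covariance is observed, the candidate models are linear subspaces for its mean, and the focus parameter is a linear function of that mean. Each weighting scheme has a risk function in this problem, and schemes can be compared there.

**1.1. The optimality problem.** The last of the seven questions that open HC is whether some FMA schemes are optimal in a suitable sense, and their Section 10.5 returns to it. Raftery and Zheng (2003) doubted that the approach yields optimal methods; see also the reply in Hjort and Claeskens (2003b).

Since risk functions cross, no scheme is uniformly best. The basic requirement is therefore admissibility: no other estimator, whether a model average or not, should be at least as good everywhere and better somewhere. This article decides that question for the two main smooth schemes of HC, based on the Akaike criterion (AIC) and the focussed information criterion (FIC). The AIC weights, which ignore the focus, turn out to be admissible for every scalar focus. The FIC weights, which are built for the focus, are typically inadmissible for it.

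**1.2. An illustration: averages over sixteen regressions.** Let $Z_1,\dots,Z_4$ be independent $N(a_j,1)$, as for an orthonormal regression with four uncertain covariates. Averaging over all sixteen subsets, with weights proportional to $\exp(\frac12\mathrm{AIC})$, gives
$$\hat a_j=Z_j/\{1+\exp(1-\tfrac12Z_j^2)\}.$$
Consider $\psi_1=a_1+a_2+a_3+a_4$ and $\psi_2=a_1+2a_2+3a_3+4a_4$. Our results imply the following.

- (i) The plug-in estimator of $\psi_1$ is admissible, and so is that of $\psi_2$.
- (ii) Both remain admissible with weights $\exp(\frac14\mathrm{AIC})$. Both are inadmissible with weights $\exp(\frac13\mathrm{AIC})$, or with smoothed FIC weights.
- (iii) The estimator of the pair $(\psi_1,\psi_2)$ is inadmissible under summed squared error. Thus a Stein phenomenon occurs with only two estimands.
- (iv) If the fourth coordinate is removed from the problem, the estimator of the pair is admissible.

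**1.3. Related work.** Averaging with smoothed AIC weights was proposed by Buckland, Burnham and Augustin (1997). The estimator is formally Bayes for a sum of flat priors on the candidate subspaces; see Hartigan (2002), Leung and Barron (2006), and the related multiple shrinkage estimators of George (1986). Leung and Barron prove oracle inequalities for the whole mean vector, notably for $k=2$. The prior is improper, so the Bayes representation does not imply admissibility.

With one extra parameter the problem is that of estimating a single normal mean. Hjort (1991) and Magnus (2002) discuss admissibility of compromise estimators in that case. Bickel (1984) and Armstrong, Kline and Sun (2024) study optimal compromises between restricted and unrestricted models. Non-random weights fall under Cohen's (1965) theory of linear estimators.

When the whole mean is estimated, Brown (1971) characterises admissibility of formal Bayes estimators with bounded risk by recurrence of a diffusion. With nuisance parameters, the closest result we know is that of Berger (1976a), for general location families. For the first of $d$ coordinates he requires a smooth prior density bounded by a multiple of $(|a_1|+\sum_{j\ge2}a_j^2)^{(3-d)/2}$. The Akaike prior fails the smoothness condition, having mass on subspaces, and for $d\ge4$ it also fails the growth condition.

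Berger (1976b) found inadmissibility for two coordinates in the presence of a nuisance parameter. That result concerns the best invariant estimator in certain non-normal families. Our result for pairs also resembles the ancillarity paradox of Brown (1990), in that conditional admissibility does not carry over to the whole experiment.

Several tools below are classical: approximation by proper priors (Blyth, 1951; Brown and Hwang, 1982), its converse (Stein, 1955), and analyticity of limits of Bayes rules (Sacks, 1963; Strawderman and Cohen, 1971). The new ingredients are Lemmas 4.3–4.5. They measure how closely a normal density with slightly too small a variance can be imitated using a positive prior.

**1.4. The present article.** Section 2 sets up the problem and Section 3 gives the results. Section 4 develops the lemmas behind them, and Section 5 offers concluding remarks. The proofs are collected in Section 6.

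## 2. A decision framework for model averaging

**2.1. Models and weights.** We observe $Z\sim N_d(a,I)$, with $a\in\mathbb R^d$ unknown. The candidate models $S$ are finitely many distinct linear subspaces $V_S$. Write $H_S$ for the orthogonal projection on $V_S$, and $P_S=I-H_S$. *Throughout, the list contains the full model $\mathbb R^d$.*

The limit experiment of HC has $d=q$, $Z=K^{-1/2}D$ and $a=K^{-1/2}\delta$. If the $p$ protected parameters are also perturbed locally, as in their Remark 4.1, we obtain the same structure with $d=p+q$. For normal linear regression with known variance the description is exact.

For constants $p_S>0$, with $p_{\rm full}=1$, and a real number $k>0$, let
$$c(S\mid z)=\frac{p_S\exp\{-|P_Sz|^2/(2k)\}}{F(z)},\qquad F(z)=\sum_Sp_S\exp\{-|P_Sz|^2/(2k)\}.\tag{2.1}$$
Weights proportional to $\exp\{\mathrm{AIC}_S/(2k)\}$ correspond to $p_S=\exp\{(d-\dim V_S)/k\}$. Any other fixed penalty only changes the $p_S$. The model average is
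$$\hat a(z)=\sum_Sc(S\mid z)H_Sz=z+\nabla\log m(z),\qquad\text{where } m=F^k.\tag{2.2}$$
Here $m\ge1$, and both $m$ and $\nabla\log m$ are bounded.

**2.2. Focus parameters.** Let $\Omega$ be a $d\times r$ matrix of rank $r$, with column space $\mathcal F$. We estimate $\Omega^ta$ by $\Omega^t\hat a$, under summed squared error. A scalar focus of HC has $\Omega=K^{1/2}\omega$. Admissibility refers to all estimators based on $Z$. By Jensen's inequality, randomised ones may be ignored.

Choose orthonormal coordinates $z=(x,y)$, with $x\in\mathbb R^r$ along $\mathcal F$, and let $\psi$ be the $x$-part of $a$. The problem becomes that of estimating $\psi$ with loss $(\hat\psi-\psi)^tW(\hat\psi-\psi)$, for some positive definite $W$.

Admissibility does not depend on $W$ (Shinozaki, 1975). Indeed, suppose $\hat\psi+g$ improves on $\hat\psi$ under $W$, and take $\varepsilon>0$ with $\varepsilon WW_1^{-1}W\le W$. The risk difference for $\hat\psi+\varepsilon W_1^{-1}Wg$ under $W_1$ is then at most $\varepsilon$ times the original risk difference. We therefore take $W=I$ and study
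$$\hat\psi(z)=x+\Delta(z),\qquad R(a,\hat\psi)=E_a|\hat\psi-\psi|^2,\tag{2.3}$$
where $\Delta=\nabla_x\log m$ for the weights (2.1).

When $r=2$, say that the foci are in *general position* if the following two conditions hold.

- Every $V_S$ of codimension at least two meets $\mathcal F$ only at the origin.
- The hyperplanes in the list meet $\mathcal F$ in distinct lines.

For each hyperplane, let $v_S$ be the $y$-part of its unit normal. Define
$$\nu=\dim\operatorname{span}\{v_S: V_S\text{ is a hyperplane}\}.$$
Almost every $\Omega$ is in general position. Also, for almost every $\Omega$, we have $\nu\ge2$ exactly when $d\ge4$ and the list contains at least two hyperplanes.

## 3. Which model averages are admissible?

**3.1. Smoothed AIC estimators.** The main result is as follows.

**THEOREM 3.1.** *Consider the weights (2.1), for a finite list containing the full model. Assume that $P_S\Omega\ne0$ for at least one $S$.*

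- *(i) For $r=1$, the estimator $\Omega^t\hat a$ is admissible if and only if $k$ is a positive integer.*
- *(ii) For $r=2$, with the foci in general position, it is admissible if and only if $k$ is a positive integer and $\nu\le1$.*
- *(iii) For $r\ge3$, it is inadmissible.*

The sufficiency proofs do not use the assumption $P_S\Omega\neq 0$. Part (iii) is the ordinary Stein effect, included for completeness.

**REMARK 3.1.** Let $k$ be an integer and $r=2$. For each fixed $y$, the function $m(\cdot,y)$ is a bounded formal marginal density in the plane, with bounded logarithmic gradient. By Brown (1971), the estimator is admissible conditionally on every value of $y$. Part (ii) shows that this does not suffice for admissibility. ■

**REMARK 3.2.** In Section 1.2, a non-zero vector of $\mathcal F$ has at most one vanishing coordinate. This gives general position, with $\nu=2$, or $\nu=1$ when the fourth coordinate is removed.

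Some condition like general position is needed. The pair $(a_1,a_2)$ in that example also has $\nu=2$. Its estimator depends only on $(Z_1,Z_2)$, and is admissible in that two-dimensional experiment by (ii). Fixing $a_3=a_4=0$ and applying the strict Rao–Blackwell inequality shows that it remains admissible in the four-dimensional one. ■

Part (i) gives an optimality property in the original parametric problem.

**COROLLARY 3.2.** *Consider the i.i.d. framework and regularity conditions of HC, with a model differentiable in quadratic mean, a smooth scalar focus $\mu$, and a list containing the full model. Let data come from $f(y,\theta_0+\eta/\sqrt n,\gamma_0+\delta/\sqrt n)$. Let $\tilde\mu$ be any estimator sequence for which $\sqrt n(\tilde\mu-\mu_{\rm true})$ has a limit distribution for every $(\eta,\delta)$. If the second moment of this limit is nowhere larger than that for the smoothed AIC estimator, the two second moments are equal everywhere.*

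**3.2. Smoothed FIC estimators.** Let $r=1$ and $b_S=P_S\Omega$. Then $b_S^tZ$ is the difference between the full model estimate and that of model $S$. Suppose the list also has a narrow model $\emptyset$, contained in all the others, with $b_\emptyset\ne0$. The smoothed FIC weights (5.4) of HC have the form
$$c(S\mid z)\propto p_S\exp\{-\tfrac12\kappa\,(b_S^tz)^2/|b_\emptyset|^2\},\qquad\kappa>0,\tag{3.1}$$
where $p_S$ absorbs the variance term of the criterion.

**THEOREM 3.3.** *In this situation, let the $p_S$ be arbitrary positive constants.*

- *(i) The model average with weights (3.1) is admissible if and only if every $b_S$ equals $0$ or $b_\emptyset$, and $1/\kappa$ is a positive integer.*
- *(ii) Put $T_S=b_S^tZ/|b_S|$, with $T_S=0$ when $b_S=0$. The model average with weights proportional to $p_S\exp(-\frac12T_S^2)$ is admissible.*

Thus the FIC weights with $\kappa=1$ are repaired by dividing each estimated bias by its own standard deviation, in place of the common scale in (3.1).

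## 4. Approximation by proper priors

Write $\phi$ for the standard normal density in the relevant dimension. The letter $C$ denotes finite constants, which may change from line to line. They may depend on the list, the weighting scheme and the focus, but never on a prior or on the variable scale parameters.

**4.1. Necessary conditions.** Consider any estimator (2.3) with $\Delta$ bounded and continuous. For a finitely supported finite measure $\pi\neq0$, put $m_\pi=\phi*\pi$. The Bayes estimator is $x+\nabla_x\log m_\pi$, so the excess Bayes risk of $\hat\psi$ is
$$\mathcal E(\pi)=\int|\Delta-\nabla_x\log m_\pi|^2\,m_\pi\,dz.\tag{4.1}$$
The first lemma is a version of Stein's (1955) condition.

**LEMMA 4.1.** *If there is a $c>0$ such that $\mathcal E(\pi)\ge c\,\pi(\{0\})$ for all such $\pi$, then $\hat\psi$ is inadmissible.*

**LEMMA 4.2.** *If $\hat\psi$ is admissible, then for every $z$ and every unit vector $w\in\mathcal F$,*
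$$M_z(t)=\exp\Big\{\tfrac12t^2+\int_0^tw^t\Delta(z+sw)\,ds\Big\},\qquad t\in\mathbb R,$$
*is the moment generating function of a probability distribution. In particular it extends to an entire function.*

**4.2. Absorbing a negative variance.** Write $e_B(z)=\exp(-\frac12z^tBz)$. For $0<B<I$,
$$e_B=\phi*\pi_B,\qquad\pi_B(a)=\det(I-B)^{-1/2}\exp\{-\tfrac12a^tB(I-B)^{-1}a\}.\tag{4.2}$$

To prove admissibility we would like to multiply $m$ by a wide Gaussian factor $e_E$, and treat the product as a proper marginal density. However, $P_S+E$ has eigenvalues above one, and these would call for a prior with negative variance. The next lemma shows that the prior mass of the full model can absorb this defect, up to an exponentially small error.

Suppose that $\hat\psi+g$ has risk nowhere larger than that of $\hat\psi$. The latter risk is bounded, so $E_a|g|^2$ is bounded. Hence
$$L(a)=2E_a\,g^t(\psi-\hat\psi)$$
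is bounded as well, and the risk inequality says that $L(a)\ge E_a|g|^2$. Define
$$\Phi(h)=2\int g^t(\nabla_xh-h\Delta)\,dz.$$
Fubini's theorem gives $\Phi(\phi*\pi)=\int L\,d\pi$ for every finite signed measure $\pi$. By (4.2), for $0<B<I$,
$$\int|g|^2e_B\le\Phi(e_B)<\infty,\qquad\int|g|\,e_B\le C\det(B)^{-1/2}.\tag{4.3}$$

**LEMMA 4.3.** *Fix a symmetric matrix $0\le A\le I$, whose eigenvalue one has multiplicity $c\ge0$. There are constants $\varepsilon_0>0$ and $C$ with the following property. If $0<E\le\varepsilon_0I$, if $A+E\le(1+\varepsilon)I$ with $0<\varepsilon\le\varepsilon_0$, and if $1\le T\le\varepsilon^{-1/2}$, then*
$$\Phi(e_{A+E})\ge-C\varepsilon T^{c+2}\,\Phi(e_{E/2})-Ce^{-T^2/8}\det(A+E)^{-1/2}.$$

**4.3. Detecting a negative variance.** With two foci, approximating priors must be spread over exponentially large regions, and exponentially small errors begin to matter. The following test function detects them. Let $G_s$ be the $N(0,s)$ density.

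**LEMMA 4.4.** *Let $k$ be a positive integer, $p>0$, and $m_1(t)=(1+pe^{-t^2/(2k)})^k$. For all large $s$, with $T=s^{2/5}$, there is a real function $f$ on $\mathbb R$ such that*
$$\phi*f\ge0,\qquad|f(t)|\le\sqrt2\,e^{16T^2}e^{-t^2/2},$$
$$\big|(m_1f)*G_s-\sqrt{2\pi}\,p^k\,G_s''\big|\le Cs^{-6/5}G_{4s}.$$

Applied along a hyperplane, this function forces a suitable average of $m_\pi/m$ to be nearly convex in the direction $v_S$. Two independent directions make that average nearly subharmonic in a plane, which conflicts with its integrability. The outcome is the next lemma.

**LEMMA 4.5.** *Consider the weights (2.1) with integer $k$, and two foci in general position with $\nu\ge2$. There is a $c>0$ such that $\mathcal E(\pi)\ge c\,\pi(\{0\})$ for every finitely supported $\pi$.*

## 5. Concluding remarks

**5.1. Choosing the smoothing parameter.** The constant $k$, like $\kappa$, is usually treated as a continuous tuning parameter. Among its fixed values, only a discrete set is compatible with admissibility. Akaike's weights are the sharpest admissible choice for a scalar focus, and the Leung–Barron choice $k=2$ is the next. Admissibility places no restriction on the penalties.

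**5.2. The size of improvements.** Our negative results assert that better estimators exist. They do not assert that these are convex model averages, or that the gains are large. The proof for pairs uses very distant parts of the sample space, and we expect that gain to be small.

**5.3. Cases not covered.** We have not treated lists without the full model, whose prior mass is essential when Lemma 4.3 is applied. Nor have we classified pairs of foci outside general position. For linear regression with unknown variance, our results concern the limit experiment and make no finite-sample claim.

## 6. Proofs of lemmas and theorems

**PROOF OF LEMMA 4.1.** Put $b(a)=R(a,\hat\psi)-c\,1\{a=0\}$. For a finite set $A\ni0$ and $\varepsilon>0$, let $\mathcal C_{A,\varepsilon}$ be the set of estimators with risk at most $b+\varepsilon$ on $A$.

Suppose this set were empty. We could then separate $b+\varepsilon$ from the convex set of vectors in $\mathbb R^A$ lying above some risk vector. The separating functional is a non-zero measure $\pi\ge0$ on $A$, and it satisfies $\mathcal E(\pi)\le c\,\pi(\{0\})-\varepsilon\pi(A)$. This contradicts the hypothesis.

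Each $\mathcal C_{A,\varepsilon}$ is convex and bounded in $L^2(N_d(0,I))$. It is closed by Fatou's lemma, and hence weakly compact. These sets have the finite intersection property. A point common to all of them has risk at most $b$ everywhere, and so dominates $\hat\psi$. ■

**PROOF OF LEMMA 4.2.** We use the continuity theorem of Curtiss (1942): if moment generating functions converge to a finite limit at every real point, the limit is a moment generating function.

By Lemma 4.1 there are priors $\pi_n$ with $\pi_n(\{0\})=1$ and $\mathcal E(\pi_n)\to0$. We have $m_{\pi_n}\ge\phi$. Hence, along a subsequence, $w^t\nabla_x\log m_{\pi_n}\to w^t\Delta$ in $L^2_{\rm loc}$ on almost every line parallel to $w$. For $z$ on such a line,
$$e^{t^2/2}\,m_{\pi_n}(z+tw)/m_{\pi_n}(z)\to M_z(t)\qquad\text{for all real }t.$$
The left side is the posterior moment generating function of $w^t(a-z)$. This proves the claim for almost every $z$. Continuity of $\Delta$ and a second use of the continuity theorem extend it to all $z$. ■

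The next two proofs use the Gaussian identity, for $\xi,u\in\mathbb R^c$,
$$\int\phi(u-a)\,e^{-|a|^2/2+i\xi^ta}\,da=2^{-c/2}\exp\big(-\tfrac14|u|^2+\tfrac i2\xi^tu-\tfrac14|\xi|^2\big).\tag{6.1}$$

**PROOF OF LEMMA 4.3.** Put $B=A+E$. Take $\varepsilon_0\le\frac14$ such that all eigenvalues of $A$ other than one are at most $1-2\varepsilon_0$. If $c=0$, then $B<I$, and $\Phi(e_B)\ge0$ by (4.3).

Suppose $c\ge1$. In orthonormal eigencoordinates $(u,v)$ for $B$, with $u\in\mathbb R^c$, we have $B=\operatorname{diag}(B_1,B_2)$, where
$$I\le B_1\le(1+\varepsilon)I,\qquad0<B_2\le(1-\varepsilon_0)I.$$
Let $\chi$ be the $N_c(0,4B_1-2I)$ density minus the $N_c(0,2I)$ density. Then
$$e_{B_1}(u)-e^{-|u|^2/2}=e^{-|u|^2/4}\int e^{i\xi^tu/2}\chi(\xi)\,d\xi.$$
Both covariance matrices lie between $2I$ and $(2+4\varepsilon)I$, and $\varepsilon T^2\le1$. It follows that
$$|\chi(\xi)|e^{|\xi|^2/4}\le C\varepsilon T^2\quad\text{for }|\xi|\le T,\qquad\int_{|\xi|>T}(1+|\xi|)|\chi(\xi)|\,d\xi\le Ce^{-T^2/8}.$$
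Define the real function
$$f(u)=2^{c/2}e^{-|u|^2/2}\int_{|\xi|\le T}e^{i\xi^tu+|\xi|^2/4}\chi(\xi)\,d\xi.$$
By (6.1), we have $e_{B_1}(u)=e^{-|u|^2/2}+(\phi*f)(u)+\varrho(u)$, where
$$|f(u)|\le C\varepsilon T^{c+2}e^{-|u|^2/2},\qquad|\varrho|+|\nabla\varrho|\le Ce^{-T^2/8}(1+|u|)e^{-|u|^2/4}.$$
Multiplying by $e_{B_2}(v)$ splits $e_B$ into three pieces.

The first piece is the convolution of $\phi$ with the positive measure $(2\pi)^{c/2}\delta_0\otimes\pi_{B_2}$. Its contribution to $\Phi$ is non-negative.

The second is the convolution of $\phi$ with the signed density $f\otimes\pi_{B_2}$. Since $B\ge E$ and $\varepsilon_0\le\frac14$,
$$|f\otimes\pi_{B_2}|\le C\varepsilon T^{c+2}e_{B/(1+\varepsilon)}\le C\varepsilon T^{c+2}e_{2E/3}\le C\varepsilon T^{c+2}\pi_{E/2}.$$
As $L\ge0$, its contribution is at least $-C\varepsilon T^{c+2}\Phi(e_{E/2})$.

The third piece and its gradient are bounded by $Ce^{-T^2/8}e_{B/4}$. By (4.3), its contribution is at most $Ce^{-T^2/8}\det(B)^{-1/2}$ in absolute value. ■

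**PROOF OF LEMMA 4.4.** Let
$$\ell(a)=e^{-a^2/4}\,\frac{\sin^4(Ta)}{T^4a^2}\ge0.$$
The fraction equals $T^{-2}\sin^2(Ta)\{\sin(Ta)/(Ta)\}^2$. It can therefore be written as $\int e^{i\xi a/2}\sigma(d\xi)$, for a symmetric signed measure $\sigma$ on $[-8T,8T]$ with total variation at most one. Put
$$f(t)=\sqrt2\,e^{-t^2/2}\int e^{i\xi t+\xi^2/4}\,\sigma(d\xi).$$
Then $\phi*f=\ell$ by (6.1), and $|f|$ has the stated bound.

We next estimate the entire function $K(\xi)=\int m_1(t)f(t)e^{i\xi t}dt$, for complex $\xi$. Expand $m_1$ by the binomial theorem. The term $p^ke^{-t^2/2}$ contributes
$$c_0e^{-\xi^2/2}\ell(i\xi)=-c_0\xi^2e^{-\xi^2/4}\Big(\frac{\sinh T\xi}{T\xi}\Big)^4,\qquad c_0=\sqrt{2\pi}\,p^k.$$
Comparison of power series shows that this differs from $-c_0\xi^2$ by at most $c_0T^2|\xi|^4e^{T^2|\xi|^2}$.

The remaining terms of $m_1$ are multiples of $e^{-bt^2/2}$, with $0\le b\le1-1/k$. The function $e^{-bt^2/2+i\xi t}$ is the convolution of $\phi$ with
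$$\varrho(a)=(1-b)^{-1/2}\exp\{(-\tfrac12ba^2+i\xi a+\tfrac12\xi^2)/(1-b)\}.$$
Such a term thus contributes a multiple of $\int\ell\varrho$. We have $e^{-a^2/4}|\varrho(a)|\le Ce^{C|\xi|^2}$, and the fraction in $\ell$ has integral $CT^{-3}$. Altogether,
$$|K(\xi)+c_0\xi^2|\le C(T^{-3}+T^2|\xi|^4)e^{CT^2|\xi|^2}.\tag{6.2}$$

By Fourier inversion,
$$\{(m_1f)*G_s-c_0G_s''\}(y)=\frac1{2\pi}\int\{K(\xi)+c_0\xi^2\}e^{-s\xi^2/2-i\xi y}\,d\xi.$$
Since $T^2=o(s)$, (6.2) allows us to move the contour to $\operatorname{Im}\xi=-y/s$. On that line the exponential factor equals $e^{-s|\xi|^2/2}$. Using $T^{-3}=T^2s^{-2}=s^{-6/5}$, we bound the integrand by $Cs^{-6/5}e^{-s|\xi|^2/4}$. The integral is then at most
$$Cs^{-6/5}s^{-1/2}e^{-y^2/(4s)}\le Cs^{-6/5}G_{4s}(y).\qquad\blacksquare$$

**PROOF OF LEMMA 4.5.** Fix $\pi$ and write $\mathcal E=\mathcal E(\pi)$. Put
$$u=(m_\pi/m)^{1/2},\qquad Q(y)=\int_{\mathbb R^2}|\nabla_xu(x,y)|^2dx.$$
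By (4.1),
$$\mathcal E=4\int m|\nabla_xu|^2dz\ge4\int Q(y)\,dy.\tag{6.3}$$
Let $\bar u(y)$ be the mean of $u(\cdot,y)$ over the unit disc. Then $\bar u^2$ is integrable, because $u^2\le m_\pi$.

Choose two hyperplanes in the list whose vectors $v_1,v_2$ are linearly independent. Write $y=y_1v_1+y_2v_2+y'$, with $y'$ orthogonal to both, and set
$$U_s(y)=G_s(y_1)G_s(y_2)1\{|y'|\le1\},\qquad M(s)=\int\bar u^2U_s\,dy.$$
We shall prove that
$$-M'(s)\le Cs^{-11/10}\{M(4s)+\mathcal E\}\qquad\text{for }s\ge s_0,\tag{6.4}$$
with $C$ and $s_0$ independent of $\pi$.

This implies the lemma. Indeed, $M(s)\to0$ as $s\to\infty$, and $M^*=\sup_{s\ge s_1}M(s)$ is finite for each $s_1\ge s_0$. Integrating (6.4) gives $M^*\le10Cs_1^{-1/10}(M^*+\mathcal E)$. For a large fixed $s_1$ we obtain $M(s_1)\le\mathcal E$. On the other hand, $u^2\ge\pi(\{0\})\phi/\sup m$ gives $M(s_1)\ge c\,\pi(\{0\})$.

*Step 1: a positivity constraint.* Consider the first hyperplane. By general position, we may rotate the $x$-coordinates so that its unit normal is $n=(\alpha,0,v_1)$, with $\alpha>0$. Put $t=n^tz$. Take $m_1$, $T$ and $f$ from Lemma 4.4, with $p$ equal to the constant $p_S$ of this hyperplane, and let $\rho=\exp(40T^2)$.

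Under every $a$, the variable $t$ is independent of $z-tn$, and hence of $(x_2,\,y-tv_1)$. Since $\phi*f\ge0$, the bounded function
$$f(t)\,U_s(y-tv_1)\,1\{\rho\le x_2\le2\rho\}$$
has non-negative expectation under every $a$. Integration with respect to $\pi$ gives
$$\iint J(x_1,y)f(t)U_s(y-tv_1)\,dx_1\,dy\ge0,\qquad J(x_1,y)=\frac1\rho\int_\rho^{2\rho}mu^2\,dx_2.\tag{6.5}$$

*Step 2: comparisons for fixed $y$.* Let
$$b(x_1,y)=\Big(\frac1\rho\int_\rho^{2\rho}u^2\,dx_2\Big)^{1/2},\qquad b_0(y)=b(0,y).$$
Then
$$|b-b_0|^2\le|x_1|\,Q/\rho,\qquad|b_0-\bar u|^2\le CQ\log\rho.\tag{6.6}$$
The first bound follows from the Minkowski and Cauchy–Schwarz inequalities.

For the second, let $u_R$ be the mean of $u(\cdot,y)$ on the circle of radius $R$. The Cauchy–Schwarz inequality in polar coordinates gives $|u_{2\rho}-u_1|^2\le Q\log(2\rho)/(2\pi)$. On a disc, the Poincaré and trace inequalities bound by $CQ$ the mean squared deviation of $u$ from its boundary mean. This holds both for the mean over the disc and for the mean over the outer half of a radius. In the plane these inequalities are scale invariant. Applying them with radii $1$ and $2\rho$ gives $|\bar u-u_1|^2+|b_0-u_{2\rho}|^2\le CQ$, as required.

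By general position, the $x_2$-axis lies in no other proper candidate subspace. For each such subspace, $|P_Sz|\ge c\rho-|x_1|-|y|$ when $\rho\le x_2\le2\rho$. Put $\zeta=1+|x_1|+|y|$. Treating the cases $\zeta\le c\rho/2$ and $\zeta>c\rho/2$ separately, we find $|m(z)-m_1(t)|\le C\zeta/\rho$ on this strip. Together with the first bound in (6.6), this yields
$$|J-m_1(t)b_0^2|\le C\rho^{-1/2}\zeta^2(b_0^2+Q).\tag{6.7}$$

*Step 3: approximate convexity.* Change variables from $x_1$ to $t$ in (6.5). On the support of the integrand, $\zeta\le C(1+|t|+|y_1|+|y_2|)$. The bound on $|f|$ and the inequality $(y_1-t)^2\ge\frac12y_1^2-t^2$ give, for large $s$,
$$\int\zeta^2|f(t)|\,U_s(y-tv_1)\,dt\le Cse^{16T^2}U_{4s}(y).$$
Moreover, $se^{16T^2}\rho^{-1/2}=se^{-4T^2}\le Cs^{-6/5}$.

Now replace $J$ by $m_1(t)b_0^2$ in (6.5), using (6.7). The $t$-integral of the main term produces $(m_1f)*G_s$ at $y_1$. Lemma 4.4 therefore gives
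$$-\int b_0^2\,\partial_{y_1}^2U_s\,dy\le Cs^{-6/5}\int(b_0^2+Q)U_{4s}\,dy.\tag{6.8}$$

Since $\log\rho=40s^{4/5}$, the second bound in (6.6) implies
$$|b_0^2-\bar u^2|\le s^{-1/10}\bar u^2+Cs^{9/10}Q.$$
Also, $\int QU_{4s}\le C\mathcal E/s$, by (6.3) and $U_{4s}\le C/s$. It is here that two nuisance directions are needed. We conclude that
$$\int|b_0^2-\bar u^2|\,U_{4s}\,dy\le Cs^{-1/10}\{M(4s)+\mathcal E\}.$$
As $|\partial_{y_1}^2U_s|\le Cs^{-1}U_{4s}$, inequality (6.8) becomes
$$-\int\bar u^2\,\partial_{y_1}^2U_s\,dy\le Cs^{-11/10}\{M(4s)+\mathcal E\}.$$

The functions $\bar u$ and $Q$ are unchanged by rotations of $x$. The second hyperplane thus gives the same inequality with $\partial_{y_2}^2$. Adding the two and using $\partial_sU_s=\frac12(\partial_{y_1}^2+\partial_{y_2}^2)U_s$ proves (6.4). ■

**PROOF OF THEOREM 3.1.** We first prove the negative statements.

*(a) Admissibility forces $k$ to be an integer.* Choose a unit vector $w\in\mathcal F$ with $P_Sw\ne0$ for some $S$. Among such models choose one, $S_*$, whose subspace $V_*$ is maximal under inclusion. Choose $z_0\in V_*$ outside every candidate subspace that does not contain $V_*$. As $\lambda\to\infty$,
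$$F(\lambda z_0+tw)\to F_*(t)=p_0+p_{S_*}e^{-\beta t^2/(2k)}.$$
Here $\beta=|P_{S_*}w|^2>0$, and $p_0\ge1$ is the sum of the $p_S$ over the models strictly containing $V_*$.

If the estimator is admissible, Lemma 4.2 and the continuity theorem show that $F_*^k$ extends from the real line to an entire function $M$. Thus $M'/M=kF_*'/F_*$ as meromorphic functions. The function $F_*$ has complex zeros, and they are simple. At such a zero $M'/M$ has residue $k$. So $k$ is the order of a zero of $M$, and is an integer.

*(b) Three or more foci.* Take $g=-x/\{(1+|x|^2)m\}$. By Stein's (1981) integration by parts formula,
$$R(a,\hat\psi+g)-R(a,\hat\psi)=E_a\big[\{2\operatorname{div}_x(mg)+m|g|^2\}/m\big].$$
For $r\ge3$ we have $\operatorname{div}_x(mg)\le-(1+|x|^2)^{-1}$, while $m|g|^2\le(1+|x|^2)^{-1}$. The risk difference is negative everywhere.

*(c) Two foci with $\nu\ge2$.* For integer $k$, combine Lemmas 4.1 and 4.5. Other values of $k$ are covered by (a).

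*(d) A sufficient condition.* From now on $k$ is an integer. Expanding $F^k$ gives a finite sum
$$m=1+\sum_ip_ie_{A_i},\qquad p_i>0.$$
Each $A_i$ is an average of $k$ of the projections $P_S$, not all zero, so $0\le A_i\le I$. Let $c_i$ be the multiplicity of its eigenvalue one. Suppose $\hat\psi+g$ has risk nowhere larger than that of $\hat\psi$. We show that $g=0$ almost everywhere.

For each large $s$ we shall choose a probability distribution on a compact set of positive definite matrices $E$, whose norms tend uniformly to zero as $s\to\infty$. Let $h_0$ be the mean of $e_E$ under this distribution, and put $\mathcal I(h)=\int|\nabla_xh|^2/h$. We shall also choose $\varepsilon_i\to0$ and $T_i\in[1,\varepsilon_i^{-1/2}]$, such that $A_i+E\le(1+\varepsilon_i)I$ for all these $E$ and
$$\mathcal I(h_0)\to0,\qquad\varepsilon_iT_i^{c_i+2}\to0,\qquad e^{-T_i^2/8}\sup_E\det(A_i+E)^{-1/2}\to0.\tag{6.9}$$

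To see that this suffices, define
$$h(z)=\sum_{j\ge0}2^{-dj}h_0(2^{-j/2}z).$$
Apply Lemma 4.3 to $A_i$ and $2^{-j}E$, multiply by $2^{-dj}$, sum over $j$ and average over $E$. We have $\det(A_i+2^{-j}E)\ge2^{-dj}\det(A_i+E)$. This bound, (4.3), and $e_B+|\nabla e_B|\le Ce_{B/2}$ for $0<B\le\frac54I$ give absolute convergence throughout. The result is
$$\Phi(e_{A_i}h)\ge-C\varepsilon_iT_i^{c_i+2}\Phi(h)-o(1).$$
Since $\Phi(h)\ge\int|g|^2h$ by (4.3), it follows for large $s$ that
$$\Phi(mh)\ge\tfrac12\int|g|^2h-o(1).$$
On the other hand $\nabla_x(mh)-mh\Delta=m\nabla_xh$, and $m$ is bounded. Hence
$$\Phi(mh)\le C\Big(\int|g|^2h\Big)^{1/2}\mathcal I(h)^{1/2}.$$
The functional $\mathcal I$ is subadditive, by the Cauchy–Schwarz inequality, so rescaling gives $\mathcal I(h)\le C\mathcal I(h_0)\to0$. The two bounds force $\int|g|^2h\to0$. As $h\ge h_0\to1$ pointwise, Fatou's lemma gives $g=0$ almost everywhere. It remains to arrange (6.9).

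*(e) One focus.* Use the single matrix $E=\operatorname{diag}(s^{-d},s^{-1}I_{d-1})$, for which $\mathcal I(h_0)=Cs^{-1/2}$. Take $\varepsilon_i=1/s$ and $T_i=s^{1/(2d+4)}$. Then $\varepsilon_iT_i^{c_i+2}\le s^{-1/2}$. The determinant factor is at most $\det(E)^{-1/2}$, which is a power of $s$. So (6.9) holds.

*(f) Two foci with $\nu\le1$.* Choose orthonormal coordinates $y=(y_1,y')$ such that every $v_S$ lies on the $y_1$-axis. Put $\alpha=1/(10d)$ and $\Lambda=s^{3/5}$, and let
$$E=\operatorname{diag}\big(s^{-1}e^{-U}I_2,\ s^{-1},\ s^{-\alpha}I_{d-3}\big),$$
omitting blocks that do not exist when $d\le3$. Here $U$ is random on $[0,\Lambda]$, with survival function $W(u)=(1-u/\Lambda)^2$ on that interval.

Let $\xi$ be an independent standard exponential variable, and put $\tau=\log\{|x|^2/(2s)\}$. The $x$-factor of $h_0$ is
$$h_1=\Pr\{U+\log\xi>\tau\},$$
which is an average of translates of $W$, as a function of $\tau$. Polar coordinates and the Cauchy–Schwarz inequality give
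$$\int_{\mathbb R^2}\frac{|\nabla_xh_1|^2}{h_1}\,dx=4\pi\int\frac{(\partial_\tau h_1)^2}{h_1}\,d\tau\le4\pi\int_0^\Lambda\frac{(W')^2}W\,du=\frac{16\pi}\Lambda.$$
The $y$-factor has integral at most $Cs^{11/20}$. Hence $\mathcal I(h_0)\le Cs^{-1/20}$.

There are two kinds of matrices $A_i$. Suppose first that all the non-zero projections in the average $A_i$ come from hyperplanes. Then $A_i$ acts only on $(x,y_1)$ and has trace at most one. So $c_i\le1$, and we may take $\varepsilon_i=1/s$ and $T_i=s^{8/25}$. This gives $\varepsilon_iT_i^{c_i+2}\le s^{-1/25}$. The determinant factor is at most $e^\Lambda$ times a power of $s$, and $T_i^2/\Lambda=s^{1/25}\to\infty$.

Otherwise $A_i$ involves a model of codimension at least two. By general position, the quadratic form $z^tA_iz+|y|^2$ is then positive definite. Hence $A_i+E\ge cs^{-1}I$, and the determinant factor is at most a constant times a power of $s$. Take $\varepsilon_i=s^{-\alpha}$ and $T_i=s^{\alpha/(2d+4)}$. In both cases (6.9) holds. ■

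**PROOF OF COROLLARY 3.2.** Put $a=J_{\rm full}^{1/2}(\eta^t,\delta^t)^t$ and $\Omega=J_{\rm full}^{-1/2}\nabla\mu$, so that $d=p+q$. We may assume $\Omega\ne0$. By Theorem 4.1, Remark 4.1 and (5.2) of HC, the limit variable for the smoothed AIC estimator has the law of $\Omega^t\{\hat a(Z)-a\}$, with $k=1$.

The asymptotic representation theorem (van der Vaart, 1998, Theorem 8.3) applies, since the model is differentiable in quadratic mean with non-singular information. It provides a randomised estimator $\tilde\psi$ based on $Z$ such that, for every $a$, the error $\tilde\psi-\Omega^ta$ has the limit law associated with $\tilde\mu$. The claim now follows from Jensen's inequality and the sufficiency part of Theorem 3.1(i). ■

**PROOF OF THEOREM 3.3.** Rescale so that $|\Omega|=1$. Since $b_S^t\Omega=|b_S|^2$, the projection of $\Omega$ on the subspace $b_S^\perp$ is $\Omega-b_S$. Thus $b_S^\perp$ gives the same estimator of the focus as $V_S$. After merging equal subspaces, the weights in (ii) are those of (2.1) for the list $\{b_S^\perp\}$, with $k=1$. Theorem 3.1(i) proves (ii). With $k=1/\kappa$ it also proves sufficiency in (i).

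For necessity, merge models with equal $b_S$, and normalise the total constant of those with $b_S=0$ to one. Index the remaining vectors by $i$, and put $\beta_i=|b_i|^2$ and $\alpha=\kappa/|b_\emptyset|^2$. We may write
$$b_i^tz=\beta_i(x+u_i^ty),\qquad\text{where }\beta_i=1/(1+|u_i|^2).$$
So $u_i$ determines $b_i$, and the $u_i$ are distinct. Choose $y_0$ such that the numbers $u_i^ty_0$ are distinct. Let $j$ be the index of $b_\emptyset$, and put $s_i=(u_i-u_j)^ty_0$.

On the line $x=t-\lambda u_j^ty_0$, $y=\lambda y_0$, the bounded continuous function $\Delta$ is
$$\Delta(t)=-\frac{\sum_i\beta_i(t+\lambda s_i)f_i(t)}{1+\sum_if_i(t)},\qquad f_i(t)=p_i\exp\{-\tfrac12\alpha\beta_i^2(t+\lambda s_i)^2\}.$$
As $\lambda\to\infty$, the denominator converges to $1+p_j\exp(-\frac12\alpha\beta_j^2t^2)$, locally uniformly in the complex plane. Let $t_0$ be a zero of this limit. It is simple, and $\operatorname{Re}t_0\ne0$ because $t_0^2$ is not real. By Hurwitz's theorem, the denominator has simple zeros $t_\lambda\to t_0$.

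Suppose the estimator is admissible. By Lemma 4.2, $\Delta$ is the logarithmic derivative of an entire function, so its residue at $t_\lambda$ is an integer. This residue is
$$\frac{\sum_i\beta_i(t_\lambda+\lambda s_i)f_i(t_\lambda)}{\alpha\sum_i\beta_i^2(t_\lambda+\lambda s_i)f_i(t_\lambda)},$$
which tends to $1/(\alpha\beta_j)=1/\kappa$. Hence $1/\kappa$ is a positive integer, and the residue equals $1/\kappa$ for all large $\lambda$. This equality says that
$$\sum_i\beta_i(\beta_i-\beta_j)(t_\lambda+\lambda s_i)f_i(t_\lambda)=0.\tag{6.10}$$

A term with $\beta_i\ne\beta_j$ has $s_i\ne0$, and the logarithm of its modulus is
$$-\tfrac12\alpha\beta_i^2\big(\lambda^2s_i^2+2\lambda s_i\operatorname{Re}t_0\big)+o(\lambda).$$
The pairs $(\beta_i^2s_i^2,\beta_i^2s_i)$ are distinct, since their ratios $s_i$ are. If any such terms were present, one of them would dominate the others, contradicting (6.10). So $\beta_i=\beta_j$ for all $i$. Finally, $b_S=P_Sb_\emptyset$, so $|b_S|=|b_\emptyset|$ implies $b_S=b_\emptyset$. ■
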